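# Order-invariant semijoin queries: a trichotomy for conjunctive conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a linear order lets the semijoin algebra compute order-independent queries that the full relational algebra cannot compute without it. We answer this for every fragment that contains the equi-semijoins and is obtained by limiting how many comparisons of each kind a conjunctive semijoin condition may use. Weak inequalities add nothing to the equi-semijoin algebra. Adding conditions with no equality, at most one order comparison and any number of nonequalities gives new queries, but only first-order ones. Every other fragment expresses, over a suitable schema, an order-invariant query that is not definable even in fixpoint logic with counting. Satisfiability of expressions promised to be order-invariant is decidable exactly in the first two cases.

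## 1 Introduction

A semijoin keeps the tuples of one relation that have a partner in another. Its output is never larger than its input, which makes the semijoin algebra (SA) an attractive part of the relational algebra. Leinders, Tyszkiewicz and Van den Bussche [10] showed that much depends on the conditions by which partners are matched. With conjunctions of equalities, SA corresponds to the guarded fragment (GF) and is decidable. The condition $x_1=y_1\wedge x_2\ne y_2$ makes it undecidable. With $x_1<y_1$ one can ask whether a set has at least $k$ elements, and the answer does not depend on the order.

They compare this last example with Gurevich's order-invariant query that is not first-order [1, Exercise 17.27]. Counting to $k$, however, is first-order, so there the order merely stands in for the missing join. Can order take semijoins beyond the relational algebra altogether? If so, which conditions are responsible?

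Known examples do not settle this. An expression must be invariant on all databases, so it has to recognize the databases on which its use of the order is safe. But semijoins cannot check that a relation is transitive or is a cartesian product, even with order [10, 11]. Bednarczyk and Grange [2] meet the same obstacle in two-variable logic: their non-first-order sentence is invariant only on a class of trees. In the other direction, Soeteman et al. [14, Theorem 4.5] show that certain continuous graph neural networks with invariantly used identifiers collapse to modal logic. This resembles our result on weak inequalities, but concerns local queries on graphs.

We will classify the conjunctive conditions by the comparisons they use. Conditions built from $=,\le,\ge$ give no order-invariant query beyond the equi-semijoin algebra. We may also allow conditions with no equality and at most one order comparison, and remain within first-order logic. Anything more gives a query outside fixpoint logic with counting. For example, $x_1\le y_1\le x_2$ adds nothing, whereas $x_1<y_1<x_2$ already gives such a query. The boundary of first-order definability turns out to be the boundary of decidability as well.

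The upper bounds hold for all schemas. The separating queries use relations of large arity, and we do not know whether binary relations suffice.

## 2 Preliminaries

In this section we define the fragments and state the classification.

Databases are finite, their relations have positive arity, and $\mathrm{adom}(D)$ is the set of values occurring in $D$. Expressions are built from relation names by union, difference, projection, selection and the semijoin
$$X\ltimes_\theta Y=\{\bar a\in X\mid \theta(\bar a,\bar b)\text{ for some }\bar b\in Y\}.$$
Selections may use any quantifier-free formula over $=$ and $<$. Projections may permute and repeat columns. An expression of arity 0 is *Boolean*, and is true if it is nonempty.

**Proviso.** All expressions are empty on the empty database, so we consider only nonempty databases. On these, Boolean expressions are closed under the Boolean connectives.

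We write $E(D,<)$ for the value of $E$ under a linear order $<$ on $\mathrm{adom}(D)$. The expression is *order-invariant* if, for every $D$, this value is the same for all orders. We then write $E(D)$.

**Definition 1 (fragment).** A *comparison* is a formula $x_p\circ y_q$, where $\circ$ is one of the *weak* symbols $=,\le,\ge$ or the *strict* symbols $\ne,<,>$. The *order symbols* are $\le,\ge,<,>$. The *shape* of a conjunction of comparisons, possibly empty, is its multiset of symbols.

A *fragment* is a set $\Gamma$ of shapes that is closed under submultisets and contains all shapes consisting of equalities. $\mathrm{SA}[\Gamma]$ consists of the expressions whose semijoin conditions are conjunctions with shapes in $\Gamma$.

Semijoins distribute over disjunction, so the largest fragment has the power of the whole semijoin algebra with order. As in [10], $\mathrm{SA}^=$ allows only conjunctions of equalities in semijoins and uses no order, even in selections.

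**Definition 2 (tame, wild).** A shape is *weak* if all its symbols are weak. It is *narrow* if it has no equality and at most one occurrence of an order symbol. A fragment is *tame* if each of its shapes is weak or narrow, and *wild* otherwise.

Let $C^\omega_{\infty\omega}$ be infinitary logic with finitely many variables and counting quantifiers, without order. It contains first-order logic and fixpoint logic with counting [13].

**Theorem 3.** *Let $\Gamma$ be a fragment.*

1. *If all shapes of $\Gamma$ are weak, the order-invariant $\mathrm{SA}[\Gamma]$ queries are exactly the $\mathrm{SA}^=$ queries.*
2. *If $\Gamma$ is tame and uses a strict symbol, all order-invariant $\mathrm{SA}[\Gamma]$ queries are first-order definable without order, and some are not in $\mathrm{SA}^=$.*
3. *If $\Gamma$ is wild, then over some schema there is an order-invariant Boolean $\mathrm{SA}[\Gamma]$ query that is not definable in $C^\omega_{\infty\omega}$.*

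Parts 1 and 2 are proved in Section 4, and part 3 in Section 5.

## 3 Covers for the semijoin algebra

In this section we show that, for an order-invariant tame expression, all but boundedly many elements of a database can be duplicated unnoticed.

For a unary relation $X$, let $\max(X)$ and $\min(X)$ consist of its greatest and its least element, respectively. Both are empty if $X$ is. A *basic expression* may use these two operators, but only semijoins of weak shape. The next lemma uses the bounded branching familiar from representative families [12].

**Lemma 4.** *Every expression of a tame fragment can be effectively rewritten as a basic expression with the same value on all ordered databases.*

*Proof.* We rewrite $X\ltimes_\theta Y$, for $\theta$ of narrow shape, by induction on the number of nonequalities.

First we pick one tuple of $Y$. For each column $q$ in turn, replace the current relation $Y'$, initially $Y$, by $Y'\ltimes_{x_q=y_1}\max(\pi_qY')$. If $\theta$ has an order comparison $x_p\circ y_q$, begin with that column $q$, and use $\min$ for it if $\circ$ is $\ge$ or $>$. Unless $Y$ is empty, the result $Y^*$ is a single tuple. This tuple satisfies the order comparison with $\bar a$ whenever some tuple of $Y$ does.

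Since $|Y^*|\le1$, a semijoin with $Y^*$ can be computed one comparison at a time. For a strict comparison $\gamma$ we have
$$X\ltimes_\gamma Y^*=(X\ltimes_{\rm true}Y^*)-(X\ltimes_{\neg\gamma}Y^*),$$
and $\neg\gamma$ is weak. So $X\ltimes_\theta Y^*$ has a basic expression.

If the $i$th nonequality of $\theta$ is $x_p\ne y_q$, let $\theta_i$ omit it, and put
$$X_i=X\ltimes_{x_p=y_q}Y^*,\qquad Y_i=Y-(Y\ltimes_{x_q=y_q}Y^*).$$
Then
$$X\ltimes_\theta Y=(X\ltimes_\theta Y^*)\cup\bigcup_i(X_i\ltimes_{\theta_i}Y_i).$$
Indeed, the omitted nonequality always holds between $X_i$ and $Y_i$. Conversely, if $\bar a$ has a partner in $Y$ but not in $Y^*$, the picked tuple violates some nonequality $i$. Then $\bar a\in X_i$ and its partner lies in $Y_i$. ∎

A tuple is *guarded* in $D$ if all its entries occur in one stored tuple. Every tuple returned by an expression is guarded. We use guarded covers in the sense of [9].

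**Definition 5 (cover).** A *cover* $f:D'\to D$ is a map between the active domains such that:

1. $f$ is injective on the entries of each guarded tuple $\bar a'$ of $D'$, and $\bar a'\in D'(R)$ iff $f(\bar a')\in D(R)$, for every relation name $R$;
2. for all guarded $\bar a'$ in $D'$ and $\bar b$ in $D$, there is a guarded $\bar b'$ in $D'$ with $f(\bar b')=\bar b$ and with $b'_j=a'_i$ whenever $b_j=f(a'_i)$.

It is a cover *over* $K\subseteq\mathrm{adom}(D)$ if each element of $K$ has exactly one preimage. We write $f^*Z$ for the set of guarded tuples of $D'$ whose image is in $Z$.

**Definition 6 (ranked database).** A *ranked database* $(D,\lambda,K)$ has a *rank* function $\lambda$ from $\mathrm{adom}(D)$ to a finite linear order, injective on the entries of each guarded tuple. It also has a set $K$ of *marked* elements, each of which is the only element of its rank.

A *refinement* of it is a ranked database $(D',\lambda',K')$ with a cover $f:D'\to D$ over $K$, such that $f^{-1}(K)\subseteq K'$ and $\lambda(f(a))<\lambda(f(b))$ implies $\lambda'(a)<\lambda'(b)$.

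Refinements compose. We next describe when the ranks suffice to evaluate an expression.

Let $\theta$ have weak shape. Call $\bar b$ a *possible partner* of $\bar a$ if $\theta(\lambda(\bar a),\lambda(\bar b))$ holds. Call it a *certain partner* if, in addition, $a_p=b_q$ for each comparison $x_p\circ y_q$ of $\theta$ with $\lambda(a_p)=\lambda(b_q)$.

**Definition 7 (settled expression).** We define when a basic expression $E$ is *settled* in a ranked database, and its value $\mathrm{val}(E)$. All proper subexpressions must be settled, and then:

1. Relation names, unions, differences, projections and selections are settled. They have their usual values, with selection conditions evaluated on ranks.
2. $X\ltimes_\theta Y$ is settled if every tuple of $\mathrm{val}(X)$ with a possible partner in $\mathrm{val}(Y)$ has a certain partner there. These tuples form its value.
3. $\max(X)$ is settled if $\mathrm{val}(X)$ is empty or an element of highest rank in it is marked. Its value is empty or consists of that element, respectively. The case of $\min$ is symmetric.

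**Lemma 8.** *Let $E$ be settled in $(D,\lambda,K)$.*

1. *$E(D,<)=\mathrm{val}(E)$ for every linear order in which $\lambda(a)<\lambda(b)$ implies $a<b$.*
2. *$E$ is settled in every refinement, with value $f^*\mathrm{val}(E)$.*

*Proof.* Both parts are by structural induction. For the first, ranks determine the order within each guarded tuple. A certain partner is a true partner, and a true partner is a possible one because all comparisons are weak. The marked element in the clause for $\max$ or $\min$ is the true extremum.

For the second part, relation names and selections follow from Definition 5(1) and the condition on ranks. Projections follow from Definition 5(2). Union and difference commute with $f^*$. For $\max$ and $\min$, the unique preimage of the marked element is again marked and extremal.

For a semijoin, consider $\bar a'\in f^*\mathrm{val}(X)$. If it has a possible partner $\bar b'$, then $f(\bar b')$ is a possible partner of $f(\bar a')$, because $\lambda'(a)\le\lambda'(b)$ implies $\lambda(f(a))\le\lambda(f(b))$. Hence $f(\bar a')$ has a certain partner. In turn, Definition 5(2) lifts any certain partner of $f(\bar a')$ to a certain partner of $\bar a'$: the lift keeps equalities of entries and strict inequalities of ranks. This proves that the semijoin is settled, with the stated value. ∎

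**Corollary 9.** *Let $E$ be an order-invariant basic expression with $n$ occurrences of $\max$ and $\min$. Every database $D$ has a set $S_D$ of at most $n$ elements such that $E(D)=f(E(D'))$ for every cover $f:D'\to D$ over $S_D$.*

*Proof.* Take an injective rank function $\lambda$. Mark the set $S_D$ of elements returned by the occurrences of $\max$ and $\min$ under the corresponding order. This settles $E$. Now apply Lemma 8 to the refinement $(D',\lambda\circ f,f^{-1}(S_D))$, noting that every guarded tuple of $D$ has a guarded preimage. ∎

## 4 Tame conditions versus the guarded fragment

We now construct a cover in which a given expression is settled, and which can be described in $\mathrm{SA}^=$. The construction multiplies the database by a random structure. For a different use of random structures in GF, see Fiuk [6].

Let $r$ be the largest arity in the schema, and let $Z_1,\dots,Z_s$ be relations of positive arity on $\mathrm{adom}(D)$. Choose a finite structure $H$ for their vocabulary with this property: for every structure $A$ with at most $r$ elements, each embedding of a possibly empty induced substructure of $A$ into $H$ extends to an embedding of $A$. Almost all large finite structures have this property [5], so $H$ can be computed from $r$ and the vocabulary.

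A labelling of the entries of a guarded tuple is *proper* if it gives marked entries the label $*$, and embeds into $H$ the substructure induced by $Z_1,\dots,Z_s$ on the unmarked entries.

The *product* of $(D,\lambda,K)$ with respect to $Z_1,\dots,Z_s$ stores all properly labelled copies of the tuples stored in $D$. Its elements are thus pairs $(a,h)$. The marked ones are the pairs $(a,*)$. The rank of $(a,h)$ is $(\lambda(a),h)$, ordered lexicographically using a fixed order on labels.

Proper labellings can be restricted, and can be extended to any larger guarded tuple. Hence the guarded tuples of the product are exactly the properly labelled guarded tuples of $D$, and $(a,h)\mapsto a$ is a cover over $K$. So the product is a refinement. Since embeddings are injective, the product is a ranked database even if $\lambda$ has ties between unmarked entries of a guarded tuple.

**Lemma 10.** *Let $X$ and $Y$ be settled, let $Y$ have arity $m$, and let $\theta$ have weak shape. Form $m+1$ successive products, each with respect to the relations*
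$$Z_{J,\bar\rho}=\pi_J\{\bar b\in\mathrm{val}(Y)\mid\lambda(\bar b)=\bar\rho\}$$
*of the current ranked database, where $\emptyset\ne J\subseteq\{1,\dots,m\}$ and $\bar\rho$ ranges over $m$-tuples of ranks. Then $X\ltimes_\theta Y$ is settled in the result.*

*Proof.* Number the stages $0,\dots,m+1$. Suppose that at the last stage $\bar a\in\mathrm{val}(X)$ has a possible partner $\bar b\in\mathrm{val}(Y)$. Let $\bar a^t,\bar b^t$ be their images at stage $t$. As in Lemma 8, $\bar b^t$ is a possible partner of $\bar a^t$. Put
$$J_t=\{q\mid \lambda_t(b^t_q)=\lambda_t(a^t_p)\text{ for some }p\}.$$
These $m+2$ subsets of $\{1,\dots,m\}$ form a descending chain, so $J_t=J_{t+1}$ for some $t$. For $q\in J_t$, choose $p(q)$ with $\lambda_{t+1}(b^{t+1}_q)=\lambda_{t+1}(a^{t+1}_{p(q)})$. Thus $b^t_q$ and $a^t_{p(q)}$ have the same rank at stage $t$, and receive the same label in the next product.

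We claim that at stage $t$ there is $\bar c\in\mathrm{val}(Y)$ with
$$\lambda_t(\bar c)=\lambda_t(\bar b^t)\quad\text{and}\quad c_q=a^t_{p(q)}\text{ for all }q\in J_t.$$
Where $b^t_q$ is marked, the second requirement follows from the first. Let $J$ be the set of the other $q\in J_t$. If $J$ is empty, take $\bar c=\bar b^t$. Otherwise $(b^t_q)_{q\in J}$ lies in $Z_{J,\bar\rho}$ for $\bar\rho=\lambda_t(\bar b^t)$. The tuple $(a^t_{p(q)})_{q\in J}$ has the same labels, and both labellings are embeddings. So it lies in $Z_{J,\bar\rho}$ too, which proves the claim.

The tuple $\bar c$ is a possible partner of $\bar a^t$. Suppose $\lambda_t(a^t_p)=\lambda_t(c_q)$. Then $q\in J_t$, so $c_q=a^t_{p(q)}$. This equals $a^t_p$, since ranks are injective on the entries of $\bar a^t$. Hence $\bar c$ is a certain partner of $\bar a^t$, and it lifts to a certain partner of $\bar a$. ∎

Call a subset of $\mathrm{adom}(D)$ *small* if it has at most one element.

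**Proposition 11.** *Given a basic expression $E$ and $s\ge0$, one can compute $\mathrm{SA}^=$ expressions $E^*$ and $\mathrm{Legal}$, the latter Boolean, with additional unary names $U_1,\dots,U_s,V_1,\dots,V_l$. For every $D$ and all pairwise disjoint small $U_1,\dots,U_s$:*

1. *some small $V_1,\dots,V_l$ make $\mathrm{Legal}$ true;*
2. *for every such choice there are a cover $f:D'\to D$ over $\bigcup_iU_i$ and a linear order on $\mathrm{adom}(D')$ such that $E^*$ has value $f(E(D',<))$.*

*If $E$ contains neither $\max$ nor $\min$, then $l=0$.*

*Proof.* Mark the elements of the $U_i$. Give rank $i$ to the element of $U_i$, and rank 0 to all unmarked elements. A product with respect to no relations gives a ranked database.

Now settle the subexpressions of $E$ from the inside out. By Lemma 8, they stay settled. For a semijoin, apply Lemma 10. For $\max(X)$, choose and mark an element $c$ of highest rank in $\mathrm{val}(X)$, if there is one. Give it rank $(\lambda(c),1)$, and give every other element $a$ rank $(\lambda(a),0)$. This is a refinement along the identity map, and it settles $\max(X)$. Treat $\min$ symmetrically. The other operators require no action.

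It remains to describe the construction in $\mathrm{SA}^=$. At each stage an element is a pair $(a,h)$, with $a\in\mathrm{adom}(D)$ and $h$ a sequence of labels. The finite sets of available sequences and ranks do not depend on $D$. For a fixed tuple $\bar h$, the *slice* of a relation $Z$ is
$$\{\bar a\mid((a_1,h_1),\dots,(a_j,h_j))\in Z\}.$$
Call $Z$ *described* if we have an $\mathrm{SA}^=$ expression for each slice, independent of the input and the choices. Described relations are closed under the operators of $\mathrm{SA}^=$, since two pairs are equal iff their label sequences and their first components are equal.

We maintain descriptions of the stored relations, the marked set, the set of elements of each rank, and the values obtained so far. These are available initially.

- The value of a selection is a union of restrictions to fixed rank tuples. Each restriction is computed by equi-semijoins with the rank sets.
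- The value of a settled semijoin is a union, over the pairs of rank tuples satisfying $\theta$, of equi-semijoins between such restrictions. This is the definition of a certain partner.
- In a product, the relations $Z_{J,\bar\rho}$ are described. Properness of a fixed labelling is a Boolean combination of equalities between entries and of memberships in $K$ and the $Z_{J,\bar\rho}$. Hence $f^*Z$ is described whenever $Z$ is a described relation of guarded tuples. The new rank sets are obtained by also fixing the last label.
- For $\max(X)$, introduce a new name $V_j$ for each slice of the set consisting of the chosen element. Add a conjunct to $\mathrm{Legal}$ saying that these slices contain only elements of highest rank in $\mathrm{val}(X)$, and that exactly one slice is nonempty if $\mathrm{val}(X)$ is nonempty. For small $V_j$, this says exactly that they record a permitted choice. The new marks and ranks are then described. Again, $\min$ is symmetric.

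Let $E^*$ be the union of the slices of $\mathrm{val}(E)$, and apply Lemma 8(1). ∎

**Theorem 12.** *Let $\Gamma$ be tame and let $E\in\mathrm{SA}[\Gamma]$ be order-invariant. Then $E$ is equivalent to a first-order formula without order. If all its conditions have weak shape, it is equivalent to an $\mathrm{SA}^=$ expression. Both translations are effective.*

*Proof.* By Lemma 4 we may assume that $E$ is basic, with $n$ occurrences of $\max$ and $\min$. Apply Proposition 11 with $s=2n$. By Corollary 9, $E^*$ has value $E(D)$ whenever $\mathrm{Legal}$ holds and $\bigcup_iU_i\supseteq S_D$.

If all conditions of the original expression are weak, then $n=s=l=0$, and $E^*$ is equivalent to $E$. In general, $\bar a\in E(D)$ if and only if:

> there is a set $S$ of at most $n$ elements such that $\bar a\in E^*$ for all disjoint small $U_1,\dots,U_{2n}$ whose union contains $S$, and all small $V_1,\dots,V_l$ satisfying $\mathrm{Legal}$.

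For "only if", take $S=S_D$. For "if", choose the $U_i$ with union $S\cup S_D$ and use Proposition 11(1). Quantification over sets of bounded size is first-order. ∎

For each strict symbol $\circ$, the expression $\pi_\emptyset(S\ltimes_{x_1\circ y_1}S)$ says that the unary relation $S$ has at least two elements. This query is not in $\mathrm{SA}^=$ [10, Section 3]. Parts 1 and 2 of Theorem 3 follow.

## 5 Semijoin queries inexpressible in counting logic

In this section $\Gamma$ is wild. Some shape of $\Gamma$ then has a strict symbol, and has an equality or two order symbols. A weak inequality and a nonequality on the same columns make a strict inequality. Moreover, reversing all order symbols does not change the order-invariant queries. So we may assume that $\Gamma$ allows a condition equivalent to
$$\eta:\quad x_1\circ y_1\ \wedge\ x_2\bullet y_2,$$
where either $(\circ,\bullet)$ is $(=,\ne)$, or $\bullet$ is $<$ and $\circ$ is one of $=,\le,\ge,<,>$.

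We first show that $\eta$ can verify a successor relation, given a suitable certificate. Let $B$ be a nonempty finite ordered set, and write $a^+$ for the successor of $a$ in $B$. Let $g$ be the order-reversing bijection of $B$ if $\circ$ is $\le$ or $<$, and the identity otherwise. Then $g$ is an involution, and
$$g(a)\circ g(b)\text{ implies }a\ge b,\text{ and implies }a>b\text{ if $\circ$ is strict.}\tag{$*$}$$
Put $T_B=\{(a,a^+,g(a),g(a^+))\mid a\in B,\ a\ne\max B\}$.

**Lemma 13.** *There is a Boolean $\mathrm{SA}[\Gamma]$ expression $\mathrm{Succ}(B,T)$ with these properties, for nonempty unary $B$ and arbitrary 4-ary $T$. It is true if $T=T_B$. Whenever it is true, $\pi_{1,2}T$ is the successor relation of $(B,<)$.*

*Proof.* Put $N=\pi_{1,2}T$. Test that $T\subseteq B^4$, and that every $(a,b,u,v)\in T$ has $a<b$ and $u\ne v$. Using a semijoin with one strict comparison, test that $B-\pi_2N$ has at most one element. The relation $T_B$ passes these tests.

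If they hold, following $N$ backwards from any element leads to $\min B$. If $N$ is also a partial function, all elements lie on one increasing path, and $N$ is the successor relation. So it remains to enforce functionality.

*Suppose $\circ$ is weak.* Test $\rho\ltimes_\eta\rho=\emptyset$ for $\rho=\pi_{1,3}T$ and for $\rho=\pi_{3,2}T$. Two pairs $(a,b),(a,b')$ with $b<b'$ satisfy $\eta$, so both relations must be partial functions. Their composition contains $N$, so $N$ is one too. For $T_B$ they are the maps $a\mapsto g(a)$ and $g(a)\mapsto a^+$. These pass by $(*)$ when $\bullet$ is $<$, and by functionality when it is $\ne$.

*Suppose $\circ$ is $<$ or $>$.* Test $\rho\ltimes_\eta\rho=\emptyset$ for
$$\rho=\pi_{3,1}T\cup\pi_{3,2}T\cup\pi_{4,2}T.$$
For $T_B$, every pair of $\rho$ has the form $(g(a),a)$ or $(g(a),a^+)$, so the test holds by $(*)$.

Conversely, suppose $(a,b,u,v)\in T$ and $a<z<b$ with $z\in B$. Since $z\in\pi_2N$, it has two distinct $\rho$-predecessors. Choose one, say $w$, different from $u$. If $w\circ u$, the pairs $(w,z),(u,b)$ satisfy $\eta$. Otherwise $u\circ w$, and $(u,a),(w,z)$ satisfy $\eta$. So the test forces every pair of $N$ to be a successor pair. ∎

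We now define databases that supply the certificate under every order. As in Gurevich's example, they contain a power set. The use of a function to verify a grid goes back to Grädel's undecidability proof [7].

For a number $k$, the schema has a unary $B$, a binary $\preceq$, a 4-ary $C$, ternary relations $M_{ij}$ for $i,j\in\{0,1\}$, and a relation $G$ of arity $k+5$. Let $W,L,P_0,P_1$ be the projections of $G$ on its first $1$, $2$, $k+2$ and $k+3$ columns. Positions after the second are called *$B$-positions*. A database is *good* if it satisfies the following conditions, none of which mentions $<$.

- **(G0)** $G$ is nonempty, its entries in $B$-positions belong to $B$, and $\pi_2L\subseteq W$.
- **(G1)** On $B$, the relation $\preceq$ is a total preorder whose classes have exactly two elements. We write $[x]$ for the class of $x$, and regard the first class as following the last.
- **(G2)** For $w\in W$ and $x,y\in B$, the truth of $M_{ij}(w,x,y)$ depends only on $i,j,w,[x],[y]$. Put $\mathrm{code}(w)=\{(i,j,[x],[y])\mid M_{ij}(w,x,y)\}$. Some $w\in W$ has empty code. For every $w\in W$ and every quadruple $q=(i,j,[x],[y])$, there is $(w,w')\in L$ with $\mathrm{code}(w')=\mathrm{code}(w)\cup\{q\}$.
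- **(G3)** $P_1=L\times B^{k+1}$. For every $\bar t\in P_1$ and every $B$-position $i$, there is $(\bar t,y,z)\in G$ such that $\{y,z\}$ is the class following $[t_i]$.

Every nonempty finite structure $(B,\preceq,C)$ satisfying (G1) extends to a good database, its *completion*. Take for $W$ all sets of quadruples, define $M_{ij}$ so that each is its own code, and put $G=W^2\times B^{k+3}$.

**Proposition 14.** *Let $\psi$ be a first-order sentence over $\preceq$, $C$ and a binary symbol $R$. One can compute $k$ and a Boolean $\mathrm{SA}[\Gamma]$ expression $E_\psi$ that is true on $(D,<)$ iff $D$ is good and the structure $(B,\preceq,C)$ induced on $B$ satisfies $\exists R\,\psi$. In particular, $E_\psi$ is order-invariant.*

*Proof.* Call a first-order formula over the schema and $<$ *plain* if its variables are among $w,w',x_1,\dots,x_k$, and its quantifiers bind only the $x_i$ and range over $B$. We use finitely many such formulas, and take $k$ large enough for all of them.

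Translate a plain formula $\varphi$ into an expression $\langle\varphi\rangle\subseteq P_0$, whose columns correspond to these variables. An atom becomes a selection or an equi-semijoin of $P_0$. Disjunction becomes union, and negation becomes difference from $P_0$. The formula $\exists x_i\,\varphi$ becomes the equi-semijoin of $P_0$ with $\langle\varphi\rangle$ on all columns except that of $x_i$. *If* $P_0=L\times B^k$, then $\langle\varphi\rangle$ is the set of tuples of $P_0$ satisfying $\varphi$.

Let $\beta(x)$ be 0 if $x$ is $<$-least in its class, and 1 otherwise. The relation
$$R_w(x,y)\iff M_{\beta(x)\beta(y)}(w,x,y)$$
is defined by a plain formula. Under (G1) and (G2), every set of quadruples is a code. So, whatever the order, every binary relation on $B$ equals $R_w$ for some $w\in W$.

Let $\tau$ say that $R_w$ is the graph of $g$, that $x_2=x_1^+$, and that $R_w(x_1,x_3)$ and $R_w(x_2,x_4)$ hold. This is a plain formula, since $g$ is the unique increasing, or the unique decreasing, bijection of $B$. Let $T$ be the projection of $\langle\tau\rangle$ on $x_1,\dots,x_4$, and put $N=\pi_{1,2}T$.

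Write $\bar t[i:=y]$ for $\bar t$ with its $i$th entry replaced by $y$. The expression $E_\psi$ is the conjunction of five tests.

1. (G0) and $\mathrm{Succ}(B,T)$ hold.
2. Every pair in $L$ extends to a tuple of $P_0$ with all entries in $B$-positions taken from $B-\pi_2N$. For each $\bar t\in P_0$ and $B$-position $i$ with $t_i\in\pi_1N$, there is $(\bar t,y)\in P_1$ with $(t_i,y)\in N$ and $\bar t[i:=y]\in P_0$.
3. (G1) and (G2) hold, as evaluated by translations of plain formulas. For the last clause of (G2), we test for each $i,j$ that $P_0$ and
$$\langle\,\mathrm{code}(w')=\mathrm{code}(w)\cup\{(i,j,[x_1],[x_2])\}\,\rangle$$
have the same projection on $w,x_1,x_2$. The other clauses are emptiness or nonemptiness tests.
4. For each $\bar t\in P_1$ and $B$-position $i$, there is $(\bar t,y,z)\in G$ with $(t_i,y,z)\in\mathrm{Next}$ and with $\bar t[i:=y]$ and $\bar t[i:=z]$ in $P_1$. Here $\mathrm{Next}$ is the projection on $x_1,x_2,x_3$ of $\langle\,\{x_2,x_3\}\text{ is the class following }[x_1]\,\rangle$.
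5. $\langle\psi(R_w)\rangle$ is nonempty.

Tests 2 and 4 are containments between projections of equi-semijoins, so $E_\psi$ belongs to $\mathrm{SA}[\Gamma]$.

Suppose $D$ is good and $\exists R\,\psi$ holds. By (G3), plain formulas are evaluated correctly. Under every order we then have $T=T_B$, and all five tests succeed.

Conversely, suppose the tests succeed under some order. We do not yet know that $\tau$ was evaluated correctly, but Lemma 13 applies to an arbitrary $T$. So $N$ is the successor relation. Test 2 gives $P_0=L\times B^k$, by induction along $N$ in each position. Hence plain formulas are evaluated correctly, and test 3 gives (G1) and (G2).

Every pair in $L$ extends to some tuple of $P_1$. By test 4, any entry in a $B$-position can be replaced by either element of the following class, and hence eventually by any element of $B$. So $P_1=L\times B^{k+1}$, and test 4 gives the rest of (G3). Finally, test 5 gives $\exists R\,\psi$. ∎

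We apply this to the parity construction of Cai, Fürer and Immerman [4]. Padded versions of that construction were used by Blass, Gurevich and Shelah [3].

**Theorem 15.** *For every wild $\Gamma$ there is a sentence $\psi$ such that the order-invariant query $E_\psi$ is not definable in $C^\omega_{\infty\omega}$.*

*Proof.* Let $\psi$ say that $\{x\mid R(x,x)\}$ chooses exactly one element of each class, and that for every tuple of $C$, the tuple of chosen elements of the same four classes is also in $C$.

Fix $p\ge1$, and take the toroidal grid with $p+2$ rows and $p+2$ columns. Order its edge set $I$ and fix a vertex $v_0$. Let $B=I\times\mathbb Z_2$, preordered by the first component. For $\varepsilon\in\{0,1\}$ define $C_\varepsilon$ as follows. For every vertex $v$, with incident edges $e_1,\dots,e_4$ in increasing order, include the tuples $((e_1,a_1),\dots,(e_4,a_4))$ with
$$a_1+a_2+a_3+a_4=\begin{cases}\varepsilon&\text{if }v=v_0,\\0&\text{otherwise.}\end{cases}$$
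Let $D_\varepsilon$ be the completion of $(B,\preceq,C_\varepsilon)$. The query holds in $D_0$, by choosing all $(e,0)$. It fails in $D_1$, since adding the equations of all vertices gives $0=1$.

We use Hella's bijective game with $p$ pairs of pebbles. In each round the spoiler lifts a pair, the duplicator gives a bijection between the domains, and the spoiler places the pair on an element and its image. If the duplicator can maintain a partial isomorphism forever, the structures agree on all $p$-variable sentences of $C^\omega_{\infty\omega}$ [8].

For $h:I\to\mathbb Z_2$, let $f_h$ send $(e,a)$ to $(e,a+h(e))$ and fix $W$. It preserves all relations other than $C$. Say that $h$ has *defect* $v$ if the function $u\mapsto\sum_{e\ni u}h(e)$ is the sum modulo 2 of the indicators of $v_0$ and $v$. Then $f_h$ maps the $C_0$-tuples onto the $C_1$-tuples at every vertex except $v$. Adding to $h$ the indicator of a path starting at $v$ moves the defect to the other end.

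For a set $F$ of at most $p$ edges, let $U(F)$ consist of the vertices on row or column cycles that have no edge in $F$. There is at least one such row and one such column, so any two vertices of $U(F)$ are joined by a path avoiding $F$. No vertex of $U(F)$ has all its edges in $F$, and $U(F)$ shrinks as $F$ grows.

The duplicator keeps the pebbles consistent with some $f_h$ whose defect is in $U(F)$, where $F$ is the set of edges underlying pebbled elements. This guarantees a partial isomorphism. It holds initially with $h=0$, and survives the lifting of a pair.

After a pair is lifted, the duplicator chooses, for each edge $e$, a path avoiding $F$ from the defect to $U(F\cup\{e\})$. Adding this path to $h$ gives a function $h_e$ that agrees with $h$ on $F$. The duplicator plays the bijection $(e,a)\mapsto(e,a+h_e(e))$, extended by the identity on $W$. If the spoiler picks $(e,a)$, play continues with $h_e$, and otherwise with $h$.

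So the duplicator wins. Since $p$ was arbitrary, the theorem follows. ∎

This completes the proof of Theorem 3.

## 6 Impact on decidability

An expression is *satisfiable* if it is nonempty on some finite database. In the next theorem, order-invariance is a promise about the input, which the algorithm need not check.

**Theorem 16.** *There is an algorithm that decides satisfiability of order-invariant $\mathrm{SA}[\Gamma]$ expressions, over arbitrary schemas, if and only if $\Gamma$ is tame.*

*Proof.* Let $\Gamma$ be tame. Rewrite the input as a basic expression $E$ with $n$ occurrences of $\max$ and $\min$, and apply Proposition 11 with $s=n$. Then $E$ is satisfiable iff there are a database, disjoint small $U_i$ and small $V_j$ for which $\mathrm{Legal}$ is true and $E^*$ is nonempty. For "if", the cover of Proposition 11 satisfies $E$. For "only if", choose the $U_i$ with union $S_D$ and apply Corollary 9.

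Apart from the size bounds on $U_i$ and $V_j$, this requirement is a Boolean $\mathrm{SA}^=$ expression. It therefore translates into GF [10, Theorem 4], where permuted or repeated columns only require renaming or equating variables. Each size bound is a guarded sentence $\forall x\,(U(x)\to x=c)$ with a fresh constant $c$. Finite satisfiability of GF with equality and constants is decidable [7]; see also [6].

Now let $\Gamma$ be wild. A structure $(B,\preceq,C)$ satisfying (G1) defines a directed graph on its classes, with an edge $([x],[y])$ for each $(x,y)\in\pi_{1,2}C$. Every nonempty finite directed graph arises in this way. Given a first-order sentence $\chi$ about graphs, let $\psi$ say that this graph satisfies $\chi$. By Proposition 14 and the existence of completions, the order-invariant expression $E_\psi$ is satisfiable iff $\chi$ has a finite model. This is undecidable by Trakhtenbrot's theorem [1]. ∎

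Expressions that do not mention the order are always order-invariant. So the undecidability result of [10, Theorem 8] depends on having an equality and a nonequality in the same condition.

**Corollary 17.** *Satisfiability is decidable for order-free semijoin expressions in which each semijoin condition is either a conjunction of equalities or a conjunction of nonequalities.*
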